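# The Area under the Sample Complexity Curve in Active and Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner that knows the prior distribution of its target can reach expected error $\varepsilon$ on any VC class with $o(1/\varepsilon)$ labels, and no single $o(1/\varepsilon)$ rate serves for all priors. We ask how hard one prior can be at all accuracies simultaneously. We show that the integral over $\varepsilon$ of the sample complexity can be kept below $60d$, for every prior, every data distribution, and every class of VC dimension $d$. Conversely, every integrable monotone function is eventually a lower bound for some prior. The upper bound comes from a prior-independent learner whose expected error rates, summed over all label budgets, total at most $60d$. We then determine how quickly transfer learning attains this guarantee when nothing is known about the prior. For the $t$-th task, the optimal area over $\varepsilon\ge\varepsilon_0$ is $\Theta(d+t^{-1}\ln(1/\varepsilon_0))$.

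## 1 Introduction

Active learning has a general advantage over passive learning, but the size of that advantage has been difficult to state. Yang, Hanneke, and Carbonell [YHC13] study a target concept drawn from a known prior on a VC class. They prove that $o(1/\varepsilon)$ label requests suffice for expected error $\varepsilon$, whereas passive learning can require $\Omega(1/\varepsilon)$ labels. They also show that every proposed $o(1/\varepsilon)$ bound is violated by some prior on intervals. This suggests that nothing more quantitative can be said without looking at the prior.

Their hard priors, however, are only shown to be hard along a sequence of accuracies, which may be very sparse. This raises the following question.

> How hard can a single prior be at *all* small accuracies? For instance, can it force $1/(\varepsilon\ln\ln(1/\varepsilon))$ label requests for every small $\varepsilon$?

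In the interval construction, each hard accuracy uses up some of the prior's mass. That observation does not settle the question, because in other classes a single target can be hard at infinitely many accuracies [BHV10].

We answer the question with an integral test. For every prior and data distribution on a class of VC dimension $d$, one can achieve an expected sample complexity $SC(\varepsilon)$ satisfying
$$\int_0^1 SC(\varepsilon)\,\mathrm d\varepsilon\le 60d .$$
Conversely, every integrable nonincreasing function is a lower bound, at all small $\varepsilon$, for some prior on intervals. Thus a prior can force $1/(\varepsilon\ln^{1.01}(1/\varepsilon))$ labels at all small accuracies, but no prior on a VC class can force $1/(\varepsilon\ln(1/\varepsilon))$. For passive learning, the integral is already infinite for threshold classifiers.

Behind this is a result that does not involve priors. Suppose that in each round a learner must classify a fresh random point, and may request one label of its choice from an unlabeled pool. We give a learner that makes at most $60d$ mistakes in expectation over the entire infinite sequence of rounds.

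### 1.1 Transfer and Verification

In the bound above, the prior is needed only to decide when to stop. A learner without the prior must verify its own accuracy, which can cost $\Omega(1/\varepsilon)$ labels and so makes the area infinite. The remedy proposed in [YHC13] is transfer from earlier tasks. Their analysis assumes that the prior lies in a known totally bounded family, and lets the number of tasks tend to infinity at fixed $\varepsilon$.

We remove the assumption and treat every finite number of tasks. The $t$-th task costs at most an integrable function of $\varepsilon$, of area $O(d)$, plus $O(1/(t\varepsilon))$. In effect, it needs to be verified only to accuracy $t\varepsilon$. We show that this second term cannot be improved.

### 1.2 Outline of the paper

Section 2 gives definitions and discusses earlier work. Section 3 constructs the learner with finite total error. Section 4 derives the area bound and the integral test for known priors, and Section 5 proves matching upper and lower bounds for transfer learning.

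## 2 Definitions and Related Work

Let $\mathcal X$ be a Borel space with a data distribution $\mathcal D$. Let $\mathbb C$ be a set of measurable classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $1\le d<\infty$, and write $\rho(f,g)=\mathcal D(f\ne g)$. A *prior* is a distribution on $\mathbb C$. When the target is random, we take the map $(h,x)\mapsto h(x)$ to be measurable.

An active learner sees an infinite i.i.d. pool from $\mathcal D$ and sequentially requests labels of pool points, which are supplied by a target $h\in\mathbb C$. It may randomize, and may return any measurable classifier. It can sample from $\mathcal D$ conditioned on a set of positive probability by taking the next unexamined pool point in that set. By splitting the pool into subsequences, we give each subroutine its own independent pool.

As in the transfer algorithm of [YHC13], the learner knows $\mathcal D$; the infinite pool determines $\mathcal D$ almost surely in any case. We count only labels, and make no claims about running time or the amount of unlabeled data examined.

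A *prior-dependent* algorithm $\mathcal A$ receives $(\varepsilon,\mathcal D,\pi)$, faces a target $h^*\sim\pi$, and halts almost surely with a classifier $\hat h$. It is *correct* if $\mathbb E[\rho(\hat h,h^*)]\le\varepsilon$ for all inputs. We write $SC(\mathcal A,\varepsilon,\mathcal D,\pi)$ for its expected number of requests, and call the integral of this function over $\varepsilon\in(0,1)$ its *area*.

A *transfer* algorithm receives only $(\varepsilon,\mathcal D)$. It handles tasks $t=1,2,\ldots$ in order and never returns to an earlier task. The tasks have independent pools, and their targets $h_t^*$ are i.i.d. from an unknown prior $\pi$. The algorithm is *correct* if $\mathbb E[\rho(\hat h_t,h_t^*)]\le\varepsilon$ for every $t$ and every prior on $\mathbb C$. We write $N_t(\varepsilon)$ for the number of labels it requests in task $t$.

We use three classical facts.

- **(F1)** On $m\ge d$ points, $\mathbb C$ realizes at most $(em/d)^d$ label patterns [Sau72, Vap98].
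- **(F2)** If $P\subseteq\{-1,+1\}^m$ has VC dimension at most $d$, then at most $d|P|$ unordered pairs in $P$ differ in exactly one coordinate [HLW94].
- **(F3)** The space $(\mathbb C,\rho)$ is totally bounded [Hau95], and so has a countable dense subset $\mathbb C_0$.

Also, by Chebyshev's inequality, a sum $M$ of independent Bernoulli variables with $\mathbb E M=\mu>0$ satisfies
$$\mathbb P(M\le\mu/2)\le4/\mu. \tag{1}$$

### 2.1 Relation to Existing Theoretical Work

Balcan, Hanneke, and Wortman Vaughan [BHV10] separated the cost of learning from the cost of verification, and established asymptotic improvements over passive learning for all VC classes. Hanneke [Han12] obtained such improvements without access to $\mathcal D$. These give expected error $o(1/n)$ after $n$ requests for each target, which is the result used in [YHC13]. Hanneke, Karbasi, Moran, and Velegkas [HKMV24] later classified the optimal universal rates of active learning, and $o(1/n)$ is one of the categories. The lower bounds showing that $o(1/n)$ cannot be replaced by a fixed faster rate hold along subsequences.

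For the sum of the first $n$ expected error rates, these upper bounds give $o(\log n)$ for each target. The uniform bound, already available passively, is $O(d\log n)$ [HLW94]. We replace both by $O(d)$. Minimax bounds at a fixed accuracy cannot yield this, since they are $\Omega(1/\varepsilon)$ whenever the star number is infinite [HY15].

Our learner combines several existing ideas. Predicting the label that best preserves a complexity measure of the version space goes back to Littlestone [Lit88]. Probabilities of shattering random samples guide the active learner of [Han12], and serve as potentials for counting mistakes in [GHMS23]. Our potential is a mixture of annealed entropies [Vap98] at infinitely many sample sizes. The new step is to request each point with density inversely proportional to the drop in potential that a mistake there would guarantee, and to show that the normalizing constant is always at most $4$.

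On the transfer side, [YHC13] estimates the prior, and [YHC15] studies the rate of estimation for smooth priors. We estimate only a label budget. Our method is related to conformal risk control [ABF+24], where calibrating a parameter on $t$ examples costs about $1/t$ times a bound on the loss.

## 3 Learning with Finite Total Error

Consider a target interval of width $w$ hidden in $[0,1]$. A learner that predicts $-1$ everywhere while searching has error $w$ for about $1/w$ rounds, so the search contributes $O(1)$ to its total error, whatever the value of $w$. Once a positive point is found, the problem becomes simpler. The main result of this section extends this accounting to every VC class.

**Theorem 1.** *There is a prior-independent active learner that produces a classifier $g_n$ after $n$ label requests, for each $n\ge0$, such that for every $\mathcal D$ and every target $h\in\mathbb C$,*
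$$\sum_{n=0}^\infty\mathbb E[\rho(g_n,h)]\le60d .$$

For $V\subseteq\mathbb C_0$, let $V[x,y]=\{f\in V:f(x)=y\}$. With $X_1,X_2,\ldots$ i.i.d. from $\mathcal D$, let
$$G_m(V)=\mathbb E\,\big|\{(f(X_1),\ldots,f(X_m)):f\in V\}\big| .$$
Put $m_j=(4^j+1)d$, and define the potential
$$\Phi(V)=\sum_{j\ge1}2^{-j}\ln G_{m_j}(V),\qquad\Phi(\emptyset)=-\infty .$$
It is monotone under inclusion. By (F1) and $4^j+1\le5^j$, every nonempty $V$ satisfies
$$0\le\Phi(V)\le d\sum_{j\ge1}2^{-j}(1+j\ln5)=(1+2\ln5)d. \tag{2}$$
For nonempty $V$, also define
$$u_m(V,x)=\frac{G_m(V[x,+1])+G_m(V[x,-1])}{G_m(V)}-1,\qquad J(V,x)=\min\{j\ge1:u_{m_j}(V,x)\le1/2\},$$
with $\min\emptyset=\infty$. Thus $u_m(V,x)$ measures the fraction of patterns on $m$ random points that leave the label of $x$ undetermined.

---

**Algorithm 1.** Set $V_0=\mathbb C_0$. For $n=0,1,2,\ldots$:

1. Define $g_n(x)$ to be the label $y$ maximizing $\Phi(V_n[x,y])$, breaking ties toward $+1$.
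2. Draw $x_n$ with density proportional to $2^{J(V_n,x)}$ with respect to $\mathcal D$.
3. Request its label $y_n$, and set $V_{n+1}=V_n[x_n,y_n]$.

---

To carry out Step 2, choose $j$ with probability proportional to $2^j\mathcal D(J(V_n,\cdot)=j)$, and take the next pool point with that value of $J$.

The proof uses three lemmas. Lemma 1 bounds the average of $u_m$, by a standard deletion argument based on (F2). Lemma 2 bounds the normalizing constant in Step 2. Lemma 3 bounds from below the drop in potential caused by a mistake.

**Lemma 1.** *For nonempty $V$ and $m\ge d$, we have $u_m(V,\cdot)\ge0$ and*
$$\int u_m(V,x)\,\mathcal D(\mathrm dx)\le\frac{d}{m+1-d}.$$

*Proof.* Every pattern realized by $V$ is realized by $V[x,+1]$ or by $V[x,-1]$, which gives nonnegativity. Splitting the patterns on $(X_1,\ldots,X_m,x)$ according to their last coordinate gives
$$\int u_m(V,x)\,\mathcal D(\mathrm dx)=\frac{G_{m+1}(V)}{G_m(V)}-1 .$$
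Let $P$ be the set of patterns of $V$ on $X_1,\ldots,X_{m+1}$. Deleting coordinate $i$ reduces the number of patterns by exactly the number of pairs in $P$ that differ only at $i$. By (F2), these $m+1$ reductions sum to at most $d|P|$. By exchangeability, each has expectation $G_{m+1}(V)-G_m(V)$. Hence
$$(m+1)\big(G_{m+1}(V)-G_m(V)\big)\le d\,G_{m+1}(V),$$
which rearranges to the claim. □

**Lemma 2.** *For nonempty $V$, we have $\int2^{J(V,x)}\,\mathcal D(\mathrm dx)\le4$.*

*Proof.* By Lemma 1 and Markov's inequality,
$$\mathcal D(J>j)\le\mathcal D(u_{m_j}>1/2)\le2\cdot4^{-j}.$$
In particular $J$ is finite almost everywhere, and
$$\int2^J\,\mathrm d\mathcal D=2+\sum_{j\ge1}2^j\,\mathcal D(J>j)\le4. \qquad\square$$

**Lemma 3.** *Suppose $J(V,x)<\infty$, $V[x,y]\ne\emptyset$, and $\Phi(V[x,y])\le\Phi(V[x,-y])$. Then*
$$\Phi(V)-\Phi(V[x,y])\ge2^{-J(V,x)}\ln(4/3).$$

*Proof.* The hypotheses imply that both restrictions are nonempty. Since $\Phi(V[x,y])$ is at most the average of their potentials,
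$$\Phi(V)-\Phi(V[x,y])\ge\sum_{j\ge1}2^{-j}\ln\frac{G_{m_j}(V)}{\sqrt{G_{m_j}(V[x,+1])\,G_{m_j}(V[x,-1])}} .$$
Every term is nonnegative. By the inequality of arithmetic and geometric means, the $j$-th ratio is at least $2/(1+u_{m_j}(V,x))$. For $j=J(V,x)$, this is at least $4/3$. □

*Proof (Theorem 1).* We first check that the version spaces remain nonempty, although $h$ need not belong to $\mathbb C_0$. Choose $f_k\in\mathbb C_0$ with $\sum_k\rho(f_k,h)<\infty$. By the Borel–Cantelli lemma, almost every $x$ has $f_k(x)=h(x)$ for all large $k$. Almost surely every pool point has this property, so each $V_n$ contains $f_k$ for all large $k$.

Condition on $V_n$. The potential does not increase in the next step, and Lemma 3 applies when $y_n\ne g_n(x_n)$. By Lemma 2, the density of $x_n$ is at least $2^{J(V_n,x)}/4$. Therefore
$$\begin{aligned}
\mathbb E[\Phi(V_n)-\Phi(V_{n+1})\mid V_n]
&\ge\int_{\{g_n\ne h\}}2^{-J(V_n,x)}\ln(4/3)\,\frac{2^{J(V_n,x)}}4\,\mathcal D(\mathrm dx)\\
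&=\frac{\ln(4/3)}4\,\rho(g_n,h).
\end{aligned}$$
Taking expectations, summing over $n$, and using (2), we obtain
$$\sum_{n\ge0}\mathbb E[\rho(g_n,h)]\le\frac{4(1+2\ln5)}{\ln(4/3)}\,d<60d. \qquad\square$$

### 3.1 Learning with a Budget

Write $e_i(h)=\mathbb E[\rho(g_i,h)]$. This sequence need not be monotone, but averaging gives a monotone bound. Let $\mathcal A_b(n)$ run Algorithm 1 for $n$ requests and return $g_i$, with $i$ uniform on $\{\lfloor n/2\rfloor,\ldots,n\}$.

**Corollary 1.** *The expected error of $\mathcal A_b(n)$ on target $h$ is at most a quantity $\mathcal E(n;h)$ that is nonincreasing in $n$ and satisfies $\sum_{n\ge0}\mathcal E(n;h)\le240d$. In particular, $n\,\mathcal E(n;h)$ is at most $240d$ and tends to $0$.*

*Proof.* Take $\mathcal E(n;h)=\sum_{i\ge\lfloor n/2\rfloor}2e_i(h)/(i+1)$. This bounds the error, since each eligible $i$ is chosen with probability at most $2/(n+1)\le2/(i+1)$. A given $i$ appears in the sum for exactly $2i+2$ values of $n$, so $\sum_n\mathcal E(n;h)=4\sum_ie_i(h)\le240d$. The last assertion follows from monotonicity and this bound on the sum. □

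For a prior $\pi$, let $r_\pi(n)=\mathbb E[\mathcal E(n;h^*)]$ and $n_\pi(\varepsilon)=\min\{n\ge0:r_\pi(n)\le\varepsilon\}$. Then
$$\int_0^\infty n_\pi(\varepsilon)\,\mathrm d\varepsilon=\sum_{n\ge0}r_\pi(n)\le240d. \tag{3}$$

## 4 Application to Self-Verifying Active Learning

We now suppose the prior is known. Although the asymptotic form of the sample complexity depends on the prior, its worst-case area is determined, up to a constant factor, by the VC dimension alone.

**Theorem 2.** *For every class of VC dimension $d$, there is a correct prior-dependent algorithm $\mathcal A_a$ such that, for all $\mathcal D$ and $\pi$,*
$$\int_0^1SC(\mathcal A_a,\varepsilon,\mathcal D,\pi)\,\mathrm d\varepsilon\le60d .$$
*For every such class, there are $\mathcal D$ and $\pi$ for which every correct algorithm has $SC\ge d(1-2\varepsilon)$ for all $\varepsilon$, and hence area at least $d/4$.*

*Proof.* The numbers $\bar e_n=\mathbb E[e_n(h^*)]$ are determined by $\mathcal D$ and $\pi$. Let $\mathcal A_a$ return $g_n$ for the least $n$ with $\bar e_n\le\varepsilon$. This algorithm is correct and requests at most $\sum_n\mathbb 1[\bar e_n>\varepsilon]$ labels. Its area is therefore at most $\sum_n\bar e_n\le60d$.

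For the lower bound, let $\mathcal D$ be uniform on $d$ shattered points, and let $\pi$ be uniform on $2^d$ classifiers realizing their labelings. Given everything the learner has seen, the label of each of these points that has not been requested is a fair coin. The expected error is thus at least $(d-SC)/(2d)$. □

### 4.1 An Example: Intervals

Our remaining lower bounds use open intervals in $[0,1]$ under the uniform distribution, a class of VC dimension $2$. Let $h_-$ be the empty interval, and let $\pi_-$ be the point mass on it. Let $U_K$ be the uniform prior on the $K$ intervals $((i-1)/K,i/K)$, $1\le i\le K$. The next lemma is a form of the usual hidden-interval argument [BHV10, YHC13].

**Lemma 4.** *Suppose a randomized learner, run on target $h_-$, makes $N$ requests and returns $g$. Then the same learner, run on a target drawn from $U_K$, has expected error at least*
$$\frac1K\left(1-\frac{\mathbb EN}K\right)-\mathbb E[\rho(g,h_-)] .$$

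*Proof.* Fix the pool and the learner's randomness. Let $v$ be the fraction of the $K$ intervals containing none of the points requested on target $h_-$, so that $1-N/K\le v\le1$. On each of these targets the learner again returns $g$, and has error at least $1/K-\rho(g,h_-)$. Its average error over the $K$ targets is thus at least $v/K-\rho(g,h_-)$. Now take expectations. □

Suppose a prior is a mixture that gives weight at least $1/2$ to $\pi_-$ and weight $a$ to $U_K$. The error incurred on $h_-$ then offsets the negative term in Lemma 4, so that
$$\mathbb E[\rho(\hat h,h^*)]\ge\frac aK\left(1-\frac{\mathbb EN}K\right),\qquad SC\ge\frac{\mathbb EN}2. \tag{4}$$

### 4.2 An Integral Test

Finiteness of the area is the only restriction on how hard a prior can be at all small accuracies.

**Theorem 3.** *For nonincreasing $s:(0,1)\to[0,\infty)$, the following are equivalent.*

1. *$\int_0^1s(\varepsilon)\,\mathrm d\varepsilon<\infty$.*
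2. *For some VC class, data distribution, and prior, every correct algorithm has $SC\ge s(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*When these hold, one may take the class of intervals under the uniform distribution.*

*Proof.* The second statement implies the first by Theorem 2, since $s$ is bounded outside any neighborhood of $0$.

For the converse, we adapt the prior of [YHC13, Section 5.6] by adding an atom at $h_-$. After adding $\varepsilon^{-1/2}$ to $s$, we may assume $s(\varepsilon)\to\infty$ as $\varepsilon\to0$. Let $\varepsilon_j$ be the Lebesgue measure of $\{s>2^{j-3}\}$. Then
$$\sum_{j\ge1}2^j\varepsilon_j\le16\int_0^1s(\varepsilon)\,\mathrm d\varepsilon<\infty .$$
Put $a_j=2^{j+2}\varepsilon_j$, and choose $j_0\ge1$ with $\sum_{j\ge j_0}a_j\le1/2$. Let $\pi$ give weight $a_j$ to $U_{2^j}$ for each $j\ge j_0$, and the remaining weight to $\pi_-$.

For every sufficiently small $\varepsilon$, there is $j\ge j_0$ with $2^{j-3}<s(\varepsilon)\le2^{j-2}$. Monotonicity gives $\varepsilon_j\ge\varepsilon$. If an algorithm had $SC<s(\varepsilon)$, then (4) would give $\mathbb EN<2^{j-1}$, and hence expected error at least $a_j2^{-j-1}=2\varepsilon_j>\varepsilon$. Such an algorithm is not correct. □

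## 5 Transfer Learning

We now turn to a sequence of tasks whose prior is arbitrary and unknown.

**Theorem 4.** *There is a universal constant $c$ such that every class of VC dimension $d$ has a correct transfer algorithm with the following property. For every $\mathcal D$ and $\pi$, there is a nonincreasing function $s_\pi$ with $\int_0^1s_\pi(\varepsilon)\,\mathrm d\varepsilon\le cd$ such that, for all $t\ge1$ and $\varepsilon\in(0,1)$,*
$$\mathbb E[N_t(\varepsilon)]\le s_\pi(\varepsilon)+\frac c{t\varepsilon}.$$

The second term does not depend on $d$, and it totals at most $c\ln(eT)/\varepsilon$ over the first $T$ tasks. Since $s_\pi$ is monotone and integrable, it is $o(1/\varepsilon)$. The average cost per task is therefore $o(1/\varepsilon)$ whenever $T\to\infty$ as $\varepsilon\to0$, however slowly.

The algorithm uses two tools. The first is a learner that verifies its own accuracy on a single task.

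**Lemma 5.** *There is a prior-independent algorithm $\mathcal A_v(\delta)$, for $\delta\in(0,1]$, with expected error at most $\delta$ on every target $h$. Its expected number of requests is at most $80/\delta+\sigma(\delta;h)$, where $\sigma$ is nonincreasing in $\delta$ and $\int_0^\infty\sigma(\delta;h)\,\mathrm d\delta\le4800d$.*

*Proof.* Run Algorithm 1. In each round $n$, also request the label of an independent point from $\mathcal D$, and use it only to check $g_n$. Group the rounds into blocks $B_k=\{2^k-1,\ldots,2^{k+1}-2\}$, $k\ge0$. Let $M_k$ be the number of failed checks in $B_k$, defined for every $k$ by letting the run continue forever. Theorem 1 gives $\sum_k\mathbb EM_k\le60d$.

Set $\gamma=\delta/10$. Stop after the first block $B_\kappa$ with $\gamma2^\kappa\ge1$ and $M_\kappa\le\gamma2^\kappa$, and return $g_n$ for a uniformly random $n\in B_\kappa$. Since $\sum_kM_k<\infty$ almost surely, the algorithm halts.

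Condition on the whole sequence $(g_n)$. Then $M_k$ is a sum of independent Bernoulli variables, with mean $\mu_k=\sum_{n\in B_k}\rho(g_n,h)$. If $\kappa=k$, the expected error is $2^{-k}\mu_k$. When this exceeds $2\gamma$, (1) gives $\mathbb P(\kappa=k)\le4/\mu_k$. The expected error is therefore at most
$$2\gamma+\sum_{k:\,\gamma2^k\ge1}4\cdot2^{-k}\le10\gamma=\delta .$$

Either $\kappa$ is the least $k$ with $\gamma2^k\ge1$, or else $M_{\kappa-1}>\gamma2^{\kappa-1}$. So the number of requests is at most
$$4\cdot2^\kappa\le\frac8\gamma+8\sum_k2^k\,\mathbb 1[M_k>\gamma2^k].$$
Take $\sigma(\delta;h)=8\sum_k2^k\,\mathbb P(10M_k2^{-k}>\delta)$. The law of $M_k$ does not depend on $\delta$, so the integral of $\sigma$ is $80\sum_k\mathbb EM_k\le4800d$. □

The second tool is a one-label version of the selection procedures in [BHV10, Han12].

**Lemma 6.** *Given classifiers $f$ and $g$, one label request suffices to choose between them with expected error at most $2\min\{\rho(f,h),\rho(g,h)\}$.*

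*Proof.* If $\rho(f,g)=0$, return either. Otherwise request the label of a point drawn from $\mathcal D(\cdot\mid f\ne g)$, and return the classifier that is right on it. Let $a$, $b$, and $z$ be the probabilities that only $f$ errs, that only $g$ errs, and that both err. The expected error is $z+2ab/(a+b)\le2(z+\min\{a,b\})$. □

For $n\ge1$, define two procedures on a single task.

- **Solve$(n)$** runs $\mathcal A_b(n)$ and $\mathcal A_v(1/n)$ independently, and chooses between their outputs by Lemma 6.
- **Trial$(n)$** runs $\mathcal A_b(n)$ and checks its output on $n$ fresh labeled points from $\mathcal D$. The trial *fails* if any of them is misclassified.

The transfer algorithm uses trials on earlier tasks to choose the budget for later ones.

---

**Algorithm 2.** Set $\eta=\varepsilon/40$ and $\hat n_0=\lceil1/\eta\rceil$. For $0\le i\le p$, put
$$n_{p,i}=\lceil4^{i-p}/\eta\rceil,\qquad b_{p,i}=4^p2^{-i}.$$
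Phase $p=0,1,\ldots$ consists of the tasks $4^p\le t<4^{p+1}$. Within it, reserve consecutive disjoint batches $i=0,\ldots,p-1$, of sizes $b_{p,i}$. In phase $p$:

1. Answer every task by Solve$(\hat n_p)$.
2. On each task of batch $i$, also run Trial$(n_{p,i})$, unless an earlier batch of this phase has passed. Batch $i$ *passes* if its trials are run and at most $\eta n_{p,i}b_{p,i}$ of them fail.
3. Let $I_p$ be the index of the batch that passed, or $p$ if none did. Set $\hat n_{p+1}=n_{p,I_p}$.

---

The batches fit, since their sizes sum to less than $2\cdot4^p$ and the phase has $3\cdot4^p$ tasks.

### 5.1 Proof of Theorem 4

Fix $\pi$, and let $R$ be the error rate of $\mathcal A_b(n)$ on a target drawn from $\pi$. Then Trial$(n)$ fails with probability $q(n)=\mathbb E[1-(1-R)^n]$. For $z\in[0,1]$ we have $\frac12\min\{1,nz\}\le1-(1-z)^n\le nz$, and so
$$\tfrac12\,\mathbb E[\min\{1,nR\}]\le q(n)\le n\,r_\pi(n). \tag{5}$$
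By Lemmas 5 and 6, and Jensen's inequality applied conditionally on the target and on $R$, the expected error of Solve$(n)$ is at most
$$2\,\mathbb E[\min\{R,1/n\}]\le\min\left\{\frac2n,\frac{4q(n)}n\right\}. \tag{6}$$
For the analysis, imagine that all trials in all batches are run, and let $I_p$ be the first batch to pass. This leaves the law of $I_p$ unchanged, and the outcomes of the batches are independent.

*Correctness.* In phase $0$, (6) bounds the expected error by $2\eta$. Now consider a task in phase $p+1$. Its target and pool are independent of $I_p$. Put
$$\xi_i=\frac{q(n_{p,i})}{\eta n_{p,i}}.$$
By (6), its conditional expected error is at most $2\eta$ if $I_p=p$, and at most $4\eta\xi_i$ if $I_p=i<p$.

The number of failures in batch $i$ is binomial, with mean $\xi_i$ times the passing threshold. That threshold satisfies $\eta n_{p,i}b_{p,i}\ge2^i$. Hence, when $\xi_i>2$, (1) gives $\mathbb P(I_p=i)\le4/(\xi_i2^i)$. The expected error is therefore at most
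$$8\eta+\sum_{i<p:\ \xi_i>2}4\eta\xi_i\cdot\frac4{\xi_i2^i}\le40\eta=\varepsilon .$$

*Number of labels.* Let $n^*=1+n_\pi(\eta/8)$. By (5) and Markov's inequality, a batch with $n_{p,i}\ge n^*$ passes with probability at least $7/8$. Let $i_0$ be the least $i\le p$ with $n_{p,i}\ge n^*$, or $p$ if there is none. Since $n_{p,i+1}\le4n_{p,i}$,
$$n_{p,i_0}\le\max\{n_{p,0},4n^*\}\le4n^*+4^{-p}/\eta .$$
By independence, $\mathbb P(I_p\ge i_0+j)\le8^{-j}$ for $j\ge0$. Thus
$$\mathbb E\hat n_{p+1}\le n_{p,i_0}\sum_{j\ge0}4^j8^{-j}=2n_{p,i_0}.$$
Together with $\hat n_0\le2/\eta$, this gives, for all $p\ge0$,
$$\mathbb E\hat n_p\le8n^*+8\cdot4^{-p}/\eta. \tag{7}$$

Let task $t$ lie in phase $p$. We always have $\hat n_p\le2/\eta$. So by Lemma 5, Solve uses at most $82\,\mathbb E\hat n_p+\mathbb E[\sigma(\eta/2;h^*)]$ labels in expectation. A trial is actually run in batch $i$ only if $i\le I_p$, so it uses at most $2\hat n_{p+1}$ labels. Using (7) and $4^{-p}<4/t$, we get
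$$\mathbb E[N_t(\varepsilon)]\le672\big(1+n_\pi(\varepsilon/320)\big)+\mathbb E[\sigma(\varepsilon/80;h^*)]+\frac{672\cdot160}{t\varepsilon}.$$
Let $s_\pi(\varepsilon)$ be the sum of the first two terms. It is nonincreasing, and by (3) and Lemma 5 its integral is at most a universal constant times $d$. □

### 5.2 Inherent Dependence on the Number of Tasks

The term $1/(t\varepsilon)$ is unavoidable, even under a prior that would require no labels at all if it were known.

**Theorem 5.** *For intervals under the uniform distribution, every correct transfer algorithm satisfies, under the prior $\pi_-$ and for all $t$ and $\varepsilon$,*
$$\mathbb E[N_t(\varepsilon)]\ge\frac1{16t\varepsilon}-\frac12 .$$

*Proof.* Let $K=\lfloor1/(8t\varepsilon)\rfloor$. The claim is trivial if $K=0$, so assume $K\ge1$. Form a single-task learner that simulates $t-1$ tasks with target $h_-$, and then runs the transfer algorithm on its real task as task $t$. On target $h_-$, its number $N$ of real requests has the law of $N_t(\varepsilon)$ under $\pi_-$, and its expected error is at most $\varepsilon$.

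Now consider the prior $(1-1/t)\pi_-+(1/t)U_K$. With probability at least $1/(et)$, the first $t-1$ targets are $h_-$ and the $t$-th is drawn from $U_K$. Correctness under this prior implies that our single-task learner has expected error at most $et\varepsilon$ on $U_K$. By Lemma 4,
$$1-\frac{\mathbb EN}K\le K(et+1)\varepsilon\le4Kt\varepsilon\le\frac12 .$$
Hence $\mathbb EN\ge K/2$, which gives the claim. □

Combining these results determines the optimal area in all three parameters.

**Corollary 2.** *For $d\ge2$, $t\ge1$, and $0<\varepsilon_0\le1/4$,*
$$\sup_{\mathbb C,\mathcal D}\ \inf_{\mathcal A}\ \sup_\pi\ \int_{\varepsilon_0}^1\mathbb E[N_t(\varepsilon)]\,\mathrm d\varepsilon=\Theta\left(d+\frac1t\ln\frac1{\varepsilon_0}\right),$$
*with universal constants. Here $\mathbb C$ ranges over classes of VC dimension at most $d$, and $\mathcal A$ over correct transfer algorithms.*

*Proof.* Call the left side $A$. Theorem 4 gives the upper bound. The lower bound in Theorem 2 applies to task $t$, since under a fixed prior the earlier tasks are independent of it. Integrating that bound over $[1/4,1/2]$ gives $A\ge d/16\ge1/8$. Theorem 5 then gives $\ln(1/\varepsilon_0)/(16t)\le A+1/2\le5A$. □

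Thus order $1+\ln(1/\varepsilon_0)/d$ tasks are necessary and sufficient to match, down to accuracy $\varepsilon_0$, the worst-case area achievable with a known prior.

### 5.3 Totally Bounded Families of Priors

Finally, we return to the assumption of [YHC13] that the prior belongs to a known family $\Pi$ that is totally bounded in total variation. Under that assumption, an $o(1/\varepsilon)$ guarantee turns out not to need transfer. Finite area, which Theorem 4 provides for the long-run average cost, does need it.

**Theorem 6.** *Consider single-task algorithms that know $\Pi$ but not the prior, and that have expected error at most $\varepsilon$ under every member of $\Pi$.*

1. *For every VC class, data distribution, and totally bounded $\Pi$, some such algorithm uses $o(1/\varepsilon)$ labels.*
2. *For some totally bounded $\Pi$ on intervals, every such algorithm has infinite area under every member of $\Pi$.*

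*Proof.* By Corollary 1 and dominated convergence, $nr_\pi(n)\to0$ for each $\pi$. The maps $\pi\mapsto nr_\pi(n)$ are $240d$-Lipschitz in total variation, so the convergence is uniform on $\Pi$. Consequently, for every $a>0$ and all sufficiently small $\varepsilon$, the algorithm $\mathcal A_b(\lceil a/\varepsilon\rceil)$ has expected error at most $\varepsilon$ throughout $\Pi$. The least budget with this property is therefore $o(1/\varepsilon)$.

For the second claim, let $\Pi$ consist of the priors
$$\left(1-\frac1{2j}\right)\pi_-+\frac1{2j}U_{2^j},\qquad j\ge1.$$
These converge to $\pi_-$ in total variation, so $\Pi$ is totally bounded. Put $\tau_j=2^{-j-2}/j$. For $\varepsilon\le\tau_j$, correctness under the $j$-th prior and (4) force $\mathbb EN\ge2^{j-1}$ on target $h_-$. Hence $SC\ge2^{j-2}$ under every member of $\Pi$. Since $\tau_j-\tau_{j+1}\ge\tau_j/2$, the area is at least $\sum_j1/(32j)=\infty$. □

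## 6 Conclusions

Active learning of a VC class obeys a quantitative law that holds uniformly over priors and data distributions: the area under its sample complexity curve is $O(d)$. Integrability exactly describes the monotone lower bounds that a single prior can enforce at all small accuracies. When the prior is entirely unknown, the same law holds for the $t$-th task up to an additive $O(1/(t\varepsilon))$ labels, and this term is optimal. We do not know the best constant in Theorem 2, which lies between $1/4$ and $60$, or whether a computationally efficient learner can attain finite total error in comparable generality.
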